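# Pandora's box under mixtures: Near-optimal adaptive search without separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Pandora's box is a basic model of search with costly observations, and it has a simple optimal policy when the observations are independent. When they depend on a latent class, a policy must also decide how much to pay for learning that class. For a mixture of $m$ product distributions over $n$ boxes, the known guarantee is a constant-factor approximation in time $n^{\tilde O(m^2/s^2)}$. It assumes that any two marginals of a box are identical or at total-variation distance at least $s$. We remove this assumption and give a $(1+\varepsilon)$-approximation to the optimal adaptive policy in time $f(m,\varepsilon)$ times a fixed polynomial. Exact optimization is NP-hard already for two components. The scheme rests on an additive approximation scheme for Bayesian active learning with $m$ hypotheses, arbitrary persistent noise, non-uniform costs and bounded losses. Its analysis shows that, after cheap information has been collected, the remaining boxes can be arranged in a bounded number of lists and opened in list order at almost no loss. For unrestricted $m$, we show that adding an information term to Weitzman's index gives a $22(1+\ln m)$-approximation in polynomial time.

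## 1 Introduction

Many learning procedures pay for each observation they make. A model-selection routine pays to train a candidate, and a diagnostic classifier pays to acquire a feature. Pandora's box (Weitzman, 1979) is a standard model for deciding what to observe next and when to stop. It is used, for example, in cost-aware Bayesian optimization (Xie et al., 2024).

More concretely, we are given boxes with known opening costs and random values. We open boxes one at a time, and we pay the opening costs plus the smallest value found. For independent values, Weitzman's index rule is optimal. In learning applications the values usually share a hidden cause, such as the type of a dataset or the condition of a patient. The simplest model of such a cause is a mixture of product distributions. A box can then be worth opening only for what it reveals about the others.

Chawla et al. (2023) studied this model against the optimal adaptive policy. They obtained a constant-factor approximation in time $n^{\tilde O(m^2/s^2)}$, provided that on every box any two of the $m$ components are identical or $s$-separated in total variation. To our knowledge this is the best previous result. It leaves open whether separation is needed, whether the constant can approach one, and what is possible in time polynomial in $m$.

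Separation excludes a real difficulty. Consider $n$ cheap boxes whose distributions differ by about $n^{-1/2}$ between two components. Together they carry a constant amount of information, so they cannot be ignored. They also resist the usual rounding argument. Replacing each by a standard box of similar strength may cost order $n^{-1/2}$ in total variation, and these errors add up to order $\sqrt n$. We avoid this by comparing boxes only through their effect on a smoothed value function. The error of a replacement is then a small fraction of the cost of the box.

We make the following contributions.

- We give a $(1+\varepsilon)$-approximation for Pandora's box under an arbitrary mixture of $m$ product distributions. The degree of its polynomial running time is independent of $m$ and $\varepsilon$, although the leading factor is very large. Exact optimization is NP-hard for $m=2$.
- We give an additive approximation scheme for minimizing testing cost plus a bounded decision loss. It covers Bayesian active learning and cost-sensitive naive Bayes classification, with no condition on the noise.
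- For every $m$, we give a polynomial-time index rule with ratio $22(1+\ln m)$. For $m=1$ it is Weitzman's rule.

Section 2 reviews related work, and Section 3 defines the problems. Section 4 presents the algorithms, and Section 5 proves their guarantees. Section 6 concludes.

## 2 Related work

**Pandora's box with correlations.** Chawla et al. (2020) and Gergatsouli and Tzamos (2023) give constant-factor approximations against policies that open boxes in a fixed order. Our benchmark is the fully adaptive optimum. For this benchmark, Chawla et al. (2023) prove the mixture result above. They also relate distributions of small explicit support to uniform decision trees, and they use phases with an outside option, as we do.

**Noisy tests.** For adaptive submodular ranking with persistent noise, Jia et al. (2024) obtain a ratio that grows linearly with the number of noisy outcomes per test or per hypothesis, whichever is smaller. The guarantees of Chen et al. (2017) for Bayesian active learning depend on the noise rate. Those of Gan et al. (2021) for repeatable tests depend on a separation parameter. Krause and Guestrin (2009) show that exact value-of-information computations are hard even in naive Bayes models.

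**Greedy scores with an information term.** Navidi et al. (2020) combine a coverage term with a term that rewards eliminating scenarios. Zhang and Gionis (2022) add impurity reduction to this score and bound its total contribution by telescoping along paths. We use their telescoping argument in Equation (2). The chain inequality in Lemma 12 is a variant of the one for Hellinger distance (Jayram, 2009). Lemma 11 uses the amortization of opening costs of Kleinberg et al. (2016).

**Approximation schemes for adaptive problems.** Grouping items by signatures and approximating them by Poisson processes are established techniques (Bhalgat et al., 2011; Li and Yuan, 2013; Fu et al., 2018; Segev and Singla, 2021). These works treat independent items and a state that moves in one direction, whereas a posterior moves back and forth. Our random phase boundaries follow Sitters (2014), and our planner is the sparse-sampling method of Kearns et al. (2002).

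**Smoothing.** Krylov (1999) uses the fact that averaging preserves Bellman inequalities to approximate controlled diffusions. We combine this idea with operator replacement (Trotter, 1959) and accompanying Poisson experiments (Le Cam, 1986). All the versions we need are proved below.

## 3 Problem definition

An instance has $m$ *components* with a prior distribution, and $n$ *boxes*. Box $e$ has a cost $c_e>0$ and a finite set of outcomes, and outcome $x$ has a value $v_e(x)\ge0$. A hidden component $\Theta$ is drawn from the prior. Given $\Theta=\theta$, the outcomes $X_e\sim P_{e\theta}$ are independent. Opening box $e$ reveals $X_e$. Noise is persistent, so reopening a box reveals nothing new. All numbers are rational and given explicitly. We write $v_e=v_e(X_e)$ and $c(S)=\sum_{e\in S}c_e$.

A *history* $\psi$ records the opened boxes and their outcomes. It determines a posterior $\mu$ and, for each unopened box, a predictive distribution $q_e=\sum_\theta\mu_\theta P_{e\theta}$. Given $\psi$, the unopened boxes again follow a mixture, with prior $\mu$.

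A *policy* chooses its next action from the history and may use randomness. Its running time is its expected total computation in one run. From any history we can *replay* another policy from its beginning, reading known outcomes for free.

**Problem 1 (Mixture Pandora's box, MPB).** Find a policy that opens at least one box and minimizes the expected sum of the opening costs and the smallest value $b$ seen.

**Problem 2 (Sequential decision, SD).** All values lie in $[0,1]$, and $b$ is the minimum of $1$ and the values seen. We are also given a finite set of decisions $a$ with losses $\ell(a,\theta)\in[0,1]$. On stopping, a policy either pays $b$ or chooses a decision and pays $\ell(a,\Theta)$. Find a policy that minimizes the expected sum of the opening costs and this final payment.

In both problems $\mathrm{OPT}$ denotes the optimum. It is attained by a deterministic policy.

**Discrimination.** For $\mu_\theta>0$ and $q_e(x)>0$, let $L_{e\theta}(x)=P_{e\theta}(x)/q_e(x)$. This ratio is at most $1/\mu_\theta$ and has mean one under $q_e$. The *discrimination* of a box is

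$$
D(e\mid\psi)=\frac34\sum_{\theta:\,\mu_\theta>0}\mu_\theta\,
\mathbb E_{q_e}\!\left[\frac{(L_{e\theta}-1)^2}{L_{e\theta}+1}\right]. \tag{1}
$$

It is at most the expected reduction in the entropy $H(\mu)$ caused by opening $e$ (Appendix B). Entropy reductions telescope. Hence any policy that continues from $\psi$, opening boxes $e_t$ at histories $\psi_t$, satisfies

$$
\mathbb E\Big[\sum_t D(e_t\mid\psi_t)\,\Big|\,\psi\Big]\le H(\mu)\le\ln m. \tag{2}
$$

## 4 Algorithm

We first describe a scheme for SD with additive error $\alpha\in(0,1]$. We then apply it at increasing cost scales to solve MPB, and we finish with the index rule.

The scheme uses the following parameters, which depend only on $m$ and $\alpha$:

$$
\begin{gathered}
J=\lceil 13/\alpha\rceil,\quad \xi=1/J,\quad \Lambda=J+2,\quad M=mJ,\quad \eta=\xi^2/m,\quad d=m(J+1),\\
\Gamma=3d^2M/\eta^2,\quad \sigma=\xi/\Lambda^2,\quad \delta=\xi/\Lambda^3,\quad C=C_0\sigma^{-3},\quad r=\delta/(10C\Gamma).
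\end{gathered}
$$

Here $C_0\ge10$ is an absolute integer constant, fixed in Lemma 7.

> **Algorithm 1: Additive scheme for SD**
>
> 1. Round every value up to a multiple of $\xi$.
> 2. While some unopened box satisfies $\mathbb E[(b-v_e)_+\mid\psi]+D(e\mid\psi)>Mc_e$, open it.
> 3. Discard the unopened boxes of cost greater than one. Arrange the others in lists of bundles, as described below.
> 4. Follow a nearly optimal list policy, using the planner of Lemma 10.

**Signatures.** Fix $\mu$, $b$ and the distributions $q_e$ at the end of Step 2. Call a component *heavy* if $\mu_\theta\ge\eta$. We use $d$ coordinates $i=(\theta,j)$, with $0\le j\le J$. A coordinate is *live* if $\theta$ is heavy and $j\xi\le b$. For a remaining box $e$, draw $x\sim q_e$ and define a random vector $Z_e\in[-1,1/\eta]^d$ by

$$
1+Z_{e,(\theta,j)}=
\begin{cases}
L_{e\theta}(x)\,\mathbf 1\{v_e(x)\ge j\xi\}&\text{if }(\theta,j)\text{ is live},\\
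1&\text{otherwise.}
\end{cases}
$$

Partition $[-1,1/\eta]^d$ into a fixed grid of cubes $\Delta$ of side at most $r^3$. Call an outcome *near* if $\|Z_e\|_1\le r$, and *far* otherwise. The *signature* of $e$ consists of the numbers

$$
\frac{\mathbb E[Z_{e,i}\mathbf 1_{\rm near}]}{c_e},\qquad
\frac{\mathbb E[Z_{e,i}Z_{e,i'}\mathbf 1_{\rm near}]}{c_e},\qquad
\frac{\Pr[\text{far},\ Z_e\in\Delta]}{c_e},
$$

over all $i$, $i'$ and $\Delta$. Let $\nu$ be the number of entries. The *shape* of $e$ is its signature with every entry rounded down to a multiple of $r/\nu$. By Lemma 6, there are at most $N_0=\lceil2\nu\Gamma/r^3+2\rceil^{\nu}$ shapes.

**Lists and bundles.** Let

$$
h=\min\{\delta/(16C^2\Gamma^2),\ \xi/(2N_0)\}.
$$

A box is *small* if $c_e\le h$, and *large* otherwise.

- Small boxes of the same shape form a list. We cut it into consecutive *bundles* of cost less than $2h$, all but the last of cost at least $h$.
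- Large boxes with the same shape and the same $\lfloor c_e/h^2\rfloor$ form a list, sorted by increasing cost. Each is a bundle by itself.

There are at most $N=N_0\lceil2+h^{-2}\rceil$ lists. At each move, a *list policy* stops or opens the entire first unopened bundle of some list. It may spend at most $J+1$ in total. It therefore opens at most $R=\lceil(J+1)/h\rceil+N_0$ bundles. Neither $N$ nor $R$ depends on $n$.

For MPB, let $c_{\min}$ be the smallest cost and $v_{\max}$ the largest possible value. Initially $b=\infty$.

> **Algorithm 2: Approximation scheme for MPB**
>
> 1. Set $k=\lceil7/\varepsilon\rceil$ and draw $u$ uniformly from $\{0,\dots,k-1\}$. Let $\lambda_i=c_{\min}2^{u+k(i-2)}$. Let $I$ be the first index with $\lambda_I\ge c_{\min}+v_{\max}$.
> 2. For $i=1,\dots,I$, run the following *phase*.
>    - Form an SD instance on the unopened boxes, with the current posterior, costs $c_e/\lambda_i$, values $\min\{v_e/\lambda_i,1\}$, and one decision of constant loss $\min\{b/\lambda_i,1\}$.
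>    - Open the boxes chosen by Algorithm 1 on this instance, with $\alpha=2^{-k-1}$.
>    - If now $b\le\lambda_i$, stop and pay $b$.
> 3. If no phase stopped, then no box has been opened. Open a cheapest box and pay its value.

The last algorithm adds discrimination to the equation that defines Weitzman's index.

> **Algorithm 3: Regularized index rule for MPB**
>
> 1. For each unopened box, let $z_e$ be the solution $z>0$ of
> $$\underbrace{\mathbb E[(z-v_e)_+\mid\psi]}_{\text{improvement}}+\underbrace{z\,D(e\mid\psi)}_{\text{information}}=c_e. \tag{3}$$
> 2. If $b\le\min_ez_e$, stop. An empty minimum is $\infty$.
> 3. Otherwise open a box of smallest index, update the posterior, and repeat.

The left side of (3) is convex, piecewise linear, nondecreasing and unbounded, and it vanishes at zero. The index is therefore unique and can be computed exactly in polynomial time.

## 5 Approximation guarantee

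Let $|\mathcal I|$ denote the encoding length of the instance. Our main result is the following.

**Theorem 1.** *For every $\varepsilon\in(0,1]$, Algorithm 2 has expected cost at most $(1+\varepsilon)\mathrm{OPT}$ for MPB. It runs in time $f(m,\varepsilon)\,|\mathcal I|^{O(1)}$, where $f$ is computable and the exponent is an absolute constant.*

It is derived from the additive guarantee.

**Theorem 2.** *For every $\alpha\in(0,1]$, Algorithm 1 has expected cost at most $\mathrm{OPT}+\alpha$ for SD. It runs in time $f'(m,\alpha)\,|\mathcal I|^{O(1)}$, where $f'$ is computable and the exponent is an absolute constant.*

**Corollary 3.** *Consider Bayesian active learning with $m$ labeled hypotheses and conditionally independent tests, with arbitrary positive costs and arbitrary persistent noise. Expected testing cost plus the probability of predicting a wrong label can be minimized to within $\alpha$ in time $f'(m,\alpha)\,|\mathcal I|^{O(1)}$.*

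*Proof.* Give every outcome the value one, and let the decisions be the labels, with zero-one loss. Paying $b=1$ is never better than making a decision. ∎

When $m$ is part of the input, we obtain a logarithmic ratio.

**Theorem 4.** *Algorithm 3 is a deterministic polynomial-time $22(1+\ln m)$-approximation for MPB.*

Theorem 1 is best possible in two respects. First, MPB with unrestricted $m$ contains min-sum set cover (Chawla et al., 2020), which is NP-hard to approximate within any constant below $4$ (Feige et al., 2004). So $f$ cannot be polynomial in $m$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Second, we cannot take $\varepsilon=0$, as we prove in Appendix A.

**Proposition 5.** *Computing an optimal policy for MPB is NP-hard for $m=2$.*

### 5.1 Proof of Theorem 2

We fix the history $\psi$ at the end of Step 2 and work with the rounded values. Let $\mathrm{OPT}(\psi)\le1$ be the optimal remaining cost. An optimal continuation never opens a box of cost greater than one, so discarding these boxes is harmless.

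We will replace the boxes by ideal ones that are exactly interchangeable within a list, impose the list order, and then undo the replacement. The first lemma says that Step 2 leaves only boxes whose effect is bounded in proportion to their cost.

**Lemma 6.** *Every remaining box satisfies $\mathbb EZ_{e,i}\le0$ for all $i$, with equality when $i=(\theta,0)$, and*

$$
\|\mathbb EZ_e\|_1\le\Gamma c_e,\qquad \mathbb E\|Z_e\|_1^2\le\Gamma c_e. \tag{4}
$$

*Every entry of its signature has absolute value at most $\Gamma/r^2$.*

*Proof.* Since Step 2 has ended, both $D(e\mid\psi)$ and $\mathbb E[(b-v_e)_+\mid\psi]$ are at most $Mc_e$. Values are multiples of $\xi$, so $q_e(v_e<b)\le Mc_e/\xi$. For heavy $\theta$ we have $L_{e\theta}\le1/\eta$, and (1) gives

$$
\mathbb E(L_{e\theta}-1)^2\le\frac43\cdot\frac{1+1/\eta}{\eta}\,Mc_e\le\frac{2Mc_e}{\eta^2}.
$$

For a live coordinate $i=(\theta,j)$ it follows that

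$$
\mathbb EZ_{e,i}^2\le\frac{2Mc_e}{\eta^2}+\frac{Mc_e}{\xi}\le\frac{3Mc_e}{\eta^2},
\qquad
-\mathbb EZ_{e,i}=P_{e\theta}(v_e<j\xi)\le\frac{Mc_e}{\xi\eta}.
$$

The other coordinates vanish. This proves the sign claims, and (4) follows using $\|z\|_1^2\le d\|z\|_2^2$.

By (4), $\Pr[\text{far}]\le\Gamma c_e/r^2$ and $\mathbb E[\|Z_e\|_1\mathbf 1_{\rm far}]\le\Gamma c_e/r$. The three kinds of signature entries are thus bounded by $\Gamma+\Gamma/r$, $\Gamma$ and $\Gamma/r^2$. Each is at most $\Gamma/r^2$, since $r\le1/2$. ∎

**Kernels.** We work in the Banach space of Borel functions $\varphi:\mathbb R_+^d\to\mathbb R$ with $\varphi(0)=0$ and finite norm

$$
\|\varphi\|=\sup_{y\ne0}|\varphi(y)|/\|y\|_1 .
$$

Let $\mathcal L$ be the set of such functions that are $1$-Lipschitz for $\|\cdot\|_1$. They have norm at most one.

A *kernel* is an operator $K\varphi(y)=\mathbb E\varphi(y\circ L)$. Here $\circ$ is the coordinatewise product, and $L\ge0$ is a random vector with $\mathbb EL_i\le1$ for all $i$. Kernels commute, preserve pointwise inequalities, have operator norm at most one, and map $\mathcal L$ to itself. Products of kernels are kernels. Box $e$ has the kernel $K_e$ given by $L=1+Z_e$, and we put $K_B=\prod_{e\in B}K_e$.

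Define

$$
\kappa(y)=\sum_\theta y_{\theta,0},\qquad
\Phi(y)=\min\Big\{\xi\sum_\theta\sum_{j\ge1}y_{\theta,j},\ \min_a\sum_\theta\ell(a,\theta)\,y_{\theta,0}\Big\}.
$$

Both belong to $\mathcal L$, and $K_e\kappa=\kappa$ by Lemma 6. The function $\Phi$ is concave and nondecreasing, so Jensen's inequality gives $K\Phi\le\Phi$ for every kernel.

**Menus.** A *menu* specifies which sets $B$ may be opened next, given the set $S$ opened since Step 3. The *free menu* allows any single unopened box, subject to $c(S\cup B)\le J$. The *list menu* allows the moves of a list policy. For either menu, define on all of $\mathbb R^d_+$

$$
V_S(y)=\min\Big\{\Phi(y),\ \min_{B\text{ allowed at }S}\big[c(B)\kappa(y)+K_BV_{S\cup B}(y)\big]\Big\}. \tag{5}
$$

Let $y^0_{\theta,j}=\mu_\theta$ on live coordinates and zero elsewhere. The *value* of the menu is $\mathrm{val}=V_\emptyset(y^0)$. We claim that

$$
\mathrm{val}=\min_{\text{policies obeying the menu}}\mathbb E\big[\text{remaining cost}\cdot\mathbf 1\{\Theta\text{ is heavy}\}\mid\psi\big]. \tag{6}
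$$

To see this, draw the outcomes independently from the fixed distributions $q_e$. Start at $y^0$, and multiply by $1+Z_e$ whenever $e$ is opened. For heavy $\theta$, the coordinate $y_{\theta,0}$ is then $\mu_\theta$ times the likelihood ratio of the new outcomes. If the current best value is $b'$, then $y_{\theta,j}=y_{\theta,0}\mathbf 1\{b'\ge j\xi\}$. After this change of measure, opening $B$ costs $c(B)\kappa(y)$, and the final payments are the linear forms in $\Phi$. Thus (5) is the backward induction for (6).

**Ideal boxes.** Let $A_e=(K_e-\mathrm{Id})/c_e$, and choose one representative box in every list. If $e$ has representative $g$, define

$$
\widetilde K_e=
\begin{cases}
\exp(c_eA_g)&\text{if $e$ is small},\\
K_g&\text{if $e$ is large.}
\end{cases}
$$

For $t\ge0$, the operator $\exp(tA_g)$ is a kernel that fixes $\kappa$. It multiplies by a $\mathrm{Poisson}(t/c_g)$ number of independent copies of $1+Z_g$. We define $\widetilde K_B$, $\widetilde V_S$ and $\widetilde{\mathrm{val}}$ as before, with the ideal kernels and the original costs.

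Finally, fix an even, infinitely differentiable probability density supported on $[-1,1]$. Let $\omega_1,\dots,\omega_d$ be independent draws from it. The *smoothing kernel* $G$ multiplies coordinate $i$ by $1+\sigma\omega_i$. It fixes $\kappa$, and $\|G\varphi-\varphi\|\le\sigma$ for $\varphi\in\mathcal L$.

**Lemma 7.** *For every set $B$ of remaining boxes and every $\varphi\in\mathcal L$,*

$$
\|(K_B-\widetilde K_B)G^2\varphi\|\le\delta\,c(B).
$$

*Proof.* We begin with derivative bounds. Assume for now only that $\|\varphi\|\le1$. Fix $y\ne0$, and for $z\ge-1$ put

$$
F(z)=G\varphi\big(y\circ(1+z)\big)/\|y\|_1 .
$$

Then $|F(z)|\le1+\|z\|_1$.

For $|z_i|\le1/2$, the density of $(1+z_i)(1+\sigma\omega_i)$ is supported on an interval of length at most $3\sigma$ inside $[0,3]$. For $t\le3$, its $t$-th derivative in $z_i$ is $O(\sigma^{-t-1})$ pointwise, and hence $O(\sigma^{-t})$ in $L^1$. Now $F(z)$ is the integral of $w\mapsto\varphi(y\circ w)/\|y\|_1$ against the product of these densities, and this function is bounded by $3$ on $[0,3]^d$. We differentiate under the integral, noting that the undifferentiated factors integrate to one. For a suitable absolute constant $C_0\ge10$, all partial derivatives of $F$ of orders one to three are then bounded by $C=C_0\sigma^{-3}$ on $\|z\|_\infty\le1/2$.

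Next, for all $z\ge-1$,

$$
|F(z)-F(0)-\nabla F(0)\cdot z|\le3C\|z\|_1^2 .
$$

For $\|z\|_1\le1/2$ this is Taylor's theorem. Otherwise the left side is at most $2+(1+C)\|z\|_1\le(10+2C)\|z\|_1^2$. Taking $z=Z_e$ and using (4) gives $|\mathbb EF(Z_e)-F(0)|\le4C\Gamma c_e$. In operator norm, this says

$$
\|A_eG\|\le4C\Gamma. \tag{7}
$$

Now let $\varphi\in\mathcal L$, so that $|F(z)-F(z')|\le\|z-z'\|_\infty$. We approximate $\mathbb EF(Z_e)-F(0)$ in two parts.

- On near outcomes, replace $F$ by its second-order Taylor polynomial at zero. The error is at most $Cr\Gamma c_e$.
- On far outcomes in a cube $\Delta$, replace $Z_e$ by a fixed point $z_\Delta\in\Delta$. The total error is at most $r^3\Pr[\text{far}]\le r\Gamma c_e$.

Thus $(\mathbb EF(Z_e)-F(0))/c_e$ is within $2C\Gamma r$ of a linear function of the signature of $e$. The coefficients are $\partial_iF(0)$, $\tfrac12\partial_i\partial_{i'}F(0)$ and $F(z_\Delta)-F(0)$. They do not depend on $e$, and their absolute values are at most $\max\{C,1/\eta\}\le C\Gamma$. A box $e$ and its representative $g$ have the same shape, so their signatures are within $r$ in $\ell_1$. Therefore

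$$
\|(A_e-A_g)G\varphi\|\le5C\Gamma r=\delta/2. \tag{8}
$$

This also applies with $G\varphi\in\mathcal L$ in place of $\varphi$.

If $e$ is small, then

$$
K_e-\widetilde K_e=c_e(A_e-A_g)-\int_0^{c_e}(c_e-t)\exp(tA_g)A_g^2\,dt .
$$

Since $A_g^2G^2=(A_gG)^2$, Equations (7) and (8) give

$$
\|(K_e-\widetilde K_e)G^2\varphi\|\le\delta c_e/2+8C^2\Gamma^2c_e^2\le\delta c_e .
$$

If $e$ is large, then $K_e-\widetilde K_e=c_e(A_e-A_g)+(c_e-c_g)A_g$, and $|c_e-c_g|\le h^2\le hc_e$. The same norm is then at most $\delta c_e/2+4C\Gamma hc_e\le\delta c_e$.

For a set $B$, replace the factors of $K_B$ one at a time. Kernels commute and have norm at most one, so the errors add. ∎

Lemma 7 applies only to smoothed functions, and the functions $V_S$ need not be smooth. Smoothing after every move would lose too much. The next lemma shows that it suffices to smooth once.

**Lemma 8.** *For either menu, $|\mathrm{val}-\widetilde{\mathrm{val}}|\le3\xi$.*

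*Proof.* Put $\beta_S=J+1-c(S)\ge0$. Backward induction in (5) shows that $V_S$ and $\widetilde V_S$ are $(1+\beta_S)$-Lipschitz and vanish at zero. In particular, $V_S/\Lambda\in\mathcal L$.

Let $U_S=G^2V_S$. By (5), $V_S$ is at most each term in the minimum, at every point. We apply $G^2$ to these inequalities. Since $G$ fixes $\kappa$ and commutes with $K_B$, we obtain

$$
U_S\le\Phi,\qquad U_S\le c(B)\kappa+K_BU_{S\cup B}
$$

for every allowed $B$. By Lemma 7, the second inequality implies

$$
U_S(y)\le c(B)\kappa(y)+\widetilde K_BU_{S\cup B}(y)+\Lambda\delta\,c(B)\|y\|_1. \tag{9}
$$

We show by backward induction that

$$
U_S(y)\le\widetilde V_S(y)+\Lambda\delta\beta_S\|y\|_1 .
$$

If $\widetilde V_S(y)=\Phi(y)$, this follows from $U_S\le\Phi$. Otherwise, apply (9) to a move $B$ that attains $\widetilde V_S(y)$ and insert the induction hypothesis. A kernel does not increase the function $\|\cdot\|_1$, and $c(B)+\beta_{S\cup B}=\beta_S$. This completes the induction.

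We also have $\|V_\emptyset-U_\emptyset\|\le2\sigma\Lambda$ and $\|y^0\|_1\le\Lambda$. Hence

$$
\mathrm{val}\le\widetilde{\mathrm{val}}+2\sigma\Lambda^2+\delta\Lambda^3=\widetilde{\mathrm{val}}+3\xi .
$$

Exchanging the real and ideal kernels gives the other direction. ∎

For ideal boxes, the list order costs at most one extra bundle per small list.

**Lemma 9.** $\widetilde{\mathrm{val}}(\mathrm{list})\le\widetilde{\mathrm{val}}(\mathrm{free})+\xi$.

*Proof.* For a set $S$ with $c(S)\le J$, define $S^+$ as follows. From each small list $\tau$, take the shortest prefix of bundles whose cost is at least $c(S\cap\tau)$. From each large list $\tau$, take the first $|S\cap\tau|$ boxes. The map $S\mapsto S^+$ preserves inclusion, and

$$
c(S^+)\le c(S)+2hN_0\le c(S)+\xi .
$$

So $S^+$ is reachable in the list menu. Let $g_\tau$ be the representative of $\tau$, and define the kernel of the overshoot by

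$$
O_S=\prod_{\tau\text{ small}}\exp\!\big([c(S^+\cap\tau)-c(S\cap\tau)]\,A_{g_\tau}\big).
$$

For a move from $S$ to $S'=S\cup\{e\}$ in the free menu,

$$
O_S\,\widetilde K_{S'^+\setminus S^+}=\widetilde K_e\,O_{S'} . \tag{10}
$$

For small $e$ this holds because the exponents on the two sides agree. For large $e$ it holds because $O_S=O_{S'}$ and all boxes of a large list have the same ideal kernel.

Let $W_T=\widetilde V_T^{\rm list}+c(T)\kappa$. All kernels involved fix $\kappa$. So (5) gives $W_T\le\Phi+c(T)\kappa$, and by iteration $W_T\le\widetilde K_{T'\setminus T}W_{T'}$ for reachable sets $T\subseteq T'$. We prove by backward induction that

$$
O_SW_{S^+}\le\widetilde V_S^{\rm free}+(c(S)+\xi)\kappa . \tag{11}
$$

At a point where stopping attains $\widetilde V_S^{\rm free}$, this follows from $O_S\Phi\le\Phi$ and $c(S^+)\le c(S)+\xi$. At a point where opening $e$ attains it, (10) and the induction hypothesis give

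$$
O_SW_{S^+}\le\widetilde K_eO_{S'}W_{S'^+}
\le\widetilde K_e\widetilde V_{S'}^{\rm free}+(c(S)+c_e+\xi)\kappa
=\widetilde V_S^{\rm free}+(c(S)+\xi)\kappa .
$$

The lemma is (11) at $S=\emptyset$ and $y=y^0$, since $\kappa(y^0)\le1$. ∎

It remains to find a good list policy. The planner works in the actual mixture, including the components that are not heavy.

**Lemma 10.** *Step 4 can be implemented with expected cost within $\xi$ of the best list policy, in time $|\mathcal I|^{O(1)}$ times a computable function of $m$ and $\alpha$.*

*Proof.* At a history $\chi$, let $V(\chi)\in[0,1]$ be the optimal remaining cost of a list policy. For an allowed bundle $B$, let $Q(\chi,B)=c(B)+\mathbb EV(\chi')$, where $\chi'$ is the history after opening $B$. The best stopping cost can be computed exactly.

We estimate $Q(\chi,B)$ by sampling $s$ successors $\chi'$ from the posterior predictive distribution and estimating $V(\chi')$ recursively. The estimate of $V(\chi)$ is the minimum of the stopping cost and the estimates $\widehat Q(\chi,B)$.

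Let $\epsilon_t$ be the largest value of $\mathbb E\sum_B|\widehat Q(\chi,B)-Q(\chi,B)|$ over histories from which at most $t$ more bundles can be opened. It also bounds the expected error in the estimate of $V(\chi)$. We have $\epsilon_0=0$ and $\epsilon_t\le N(\epsilon_{t-1}+s^{-1/2})$. Hence $\epsilon_R\le RN^Rs^{-1/2}$.

At each move, compute fresh estimates and take the action with the smallest estimate. In expectation, its true cost-to-go exceeds $V(\chi)$ by at most $2\epsilon_R$. At most $R$ moves offer a choice, so the total excess is at most $2R^2N^Rs^{-1/2}$. This is at most $\xi$ for $s=(2R^2N^RJ)^2$. Each move takes $O((Ns)^{R+1})$ samples and posterior computations, each in polynomial time. ∎

We can now prove the additive guarantee.

*Proof (Theorem 2).* Take an optimal continuation from $\psi$, and stop it just before its opening cost would exceed $J$. By Markov's inequality this happens with probability at most $\xi$, and stopping costs at most one. By (6), $\mathrm{val}(\mathrm{free})\le\mathrm{OPT}(\psi)+\xi$. Lemmas 8 and 9 then give

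$$
\mathrm{val}(\mathrm{list})
\le\widetilde{\mathrm{val}}(\mathrm{list})+3\xi
\le\widetilde{\mathrm{val}}(\mathrm{free})+4\xi
\le\mathrm{val}(\mathrm{free})+7\xi
\le\mathrm{OPT}(\psi)+8\xi .
$$

A list policy pays at most $J+2$, and $\Theta$ fails to be heavy with probability at most $m\eta=\xi^2$. The part omitted in (6) is therefore at most $2\xi$. By Lemma 10, Step 4 costs at most $\mathrm{OPT}(\psi)+11\xi$ in expectation.

Now average over $\psi$. Replaying an optimal policy of the original instance gives $\mathbb E\,\mathrm{OPT}(\psi)\le\mathrm{OPT}+\xi$, where $\xi$ accounts for rounding. In Step 2, the improvements $(b-v_e)_+$ sum to at most one. Together with (2), this bounds the expected cost of Step 2 by $(1+\ln m)/M\le\xi$. The total is at most $\mathrm{OPT}+13\xi\le\mathrm{OPT}+\alpha$, and undoing the rounding can only lower it.

Step 2 has at most $n$ iterations, and posteriors have polynomial bit length. All parameters of Step 3 depend only on $m$ and $\alpha$. With Lemma 10, this gives the running time. ∎

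### 5.2 Proof of Theorem 1

Let $Y$ be the random total cost of an optimal deterministic policy on the same outcomes. Then $\mathbb EY=\mathrm{OPT}\ge c_{\min}$.

Fix the shift $u$. Let $\mathcal E_i$ be the event that phase $i$ is run, and let $\mathcal E_{I+1}$ be the event that Step 3 is reached. Let $Y_i$ be the amount paid in phase $i$, including the final value if the algorithm stops there. On $\mathcal E_i$, the quantity $Y_i+\lambda_i\mathbf 1_{\mathcal E_{i+1}}$ equals the opening cost of the phase plus $\min\{b,\lambda_i\}$ at its end. This is at most $\lambda_i$ times the cost of Algorithm 1 on the SD instance.

One feasible policy for that instance replays the optimal policy, halting before the total cost of the requested boxes would exceed $\lambda_i/2$. In the original units, it pays at most $Y$ when $Y\le\lambda_i/2$, and at most $3\lambda_i/2$ otherwise. We apply Theorem 2 conditionally on the history at the start of the phase. Since $\alpha\lambda_i=\lambda_{i-1}/2$,

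$$
\mathbb EY_i+\lambda_i\Pr[\mathcal E_{i+1}]
\le\mathbb E\big[\mathbf 1_{\mathcal E_i}Y\mathbf 1\{Y\le\tfrac{\lambda_i}2\}\big]
+\tfrac32\lambda_i\Pr[Y>\tfrac{\lambda_i}2]
+\tfrac{\lambda_{i-1}}2\Pr[\mathcal E_i].
$$

Splitting the first term on the right according to whether $Y\le\lambda_{i-1}/2$ gives

$$
\mathbb EY_i+\lambda_i\Pr[\mathcal E_{i+1}]-\lambda_{i-1}\Pr[\mathcal E_i]
\le\mathbb E\big[Y\mathbf 1\{\tfrac{\lambda_{i-1}}2<Y\le\tfrac{\lambda_i}2\}\big]
+\tfrac32\lambda_i\Pr[Y>\tfrac{\lambda_i}2].
$$

Sum over $i=1,\dots,I$. The probability terms on the left telescope to $\lambda_I\Pr[\mathcal E_{I+1}]-\lambda_0$, and Step 3 costs at most $\lambda_I$. For this shift, the expected cost of the algorithm is therefore at most

$$
\mathrm{OPT}+\lambda_0+\tfrac32\,\mathbb E\sum_{i\ge1}\lambda_i\mathbf 1\{\lambda_i<2Y\}.
$$

We have $\lambda_0\le2^{-k}c_{\min}\le\mathrm{OPT}/k$. As $u$ and $i$ vary, the numbers $\lambda_i$ are distinct terms of a geometric sequence of ratio two. Those below $2Y$ sum to at most $4Y$. Averaging over the $k$ shifts bounds the last term by $6\,\mathrm{OPT}/k$. The ratio is thus at most $1+7/k\le1+\varepsilon$.

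The number of phases is $O(1+\log(1+v_{\max}/c_{\min}))$, which is polynomial in $|\mathcal I|$. The running time follows from Theorem 2. ∎

### 5.3 Proof of Theorem 4

At step $t$ of Algorithm 3, let $z_t$ be the smallest index and $b_t$ the best value so far. Let $\bar z$ be the maximum of $\min\{z_t,b_t\}$ over the run, including the step at which it stops. We compare both the algorithm and the optimum with $\mathbb E\bar z$.

**Lemma 11.** *The expected cost of Algorithm 3 is at most $(1+\ln m)\,\mathbb E\bar z$.*

*Proof.* For a step that opens a box, let $v_t$ be its value and $D_t$ its discrimination. By (3), the expected total cost is

$$
\mathbb E\Big[b_{\rm final}+\sum_t(z_t-v_t)_+\Big]+\mathbb E\sum_tz_tD_t .
$$

At any later opening step $t'$ we have $z_{t'}<b_{t'}\le v_t$. So the intervals $[v_t,z_t)$ and $[0,b_{\rm final})$ are pairwise disjoint subsets of $[0,\bar z)$. The first expectation is therefore at most $\mathbb E\bar z$.

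For the second, write $\sum_tz_tD_t=\int_0^\infty\sum_t\mathbf 1\{z_t>s\}D_t\,ds$. The inner sum has no terms before the first step with $\min\{z_t,b_t\}>s$. Such a step exists exactly when $\bar z>s$. Applying (2) from that step bounds the expected inner sum by $\Pr[\bar z>s]\ln m$. Integrating over $s$ completes the proof. ∎

As before, let $Y$ be the total cost of an optimal deterministic policy.

**Lemma 12.** *Let $s>0$, and let $\psi$ be a history at which $b$ and all indices exceed $s$. Then $\Pr[Y\le s/12\mid\psi]\le4/9$.*

*Proof.* Replay the optimal policy from $\psi$, halting before the cost of newly opened boxes would exceed $s/12$. Let $\mathcal F$ be the event that this run opens a new box of value at most $s/12$. All values already seen exceed $s$, so $Y\le s/12$ implies $\mathcal F$.

Let $\mathbb Q$ be the law under which $\Theta\sim\mu$ and the unopened outcomes $X_e\sim q_e$ are all independent. Let $w_e$ be the $\mathbb Q$-probability that the run opens the new box $e$, and put $a_e=q_e(v_e\le s/12)$. Then

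$$
\sum_ew_ec_e\le s/12,\qquad \mathbb Q[\mathcal F]\le\sum_ew_ea_e .
$$

Let $\rho$ be the product of $L_{e\Theta}(X_e)$ over the new boxes opened so far. At the end of the run, it is the density with respect to $\mathbb Q$ of the true joint law of $\Theta$ and the transcript. Consider

$$
\gamma(\rho)=\frac{(\rho-1)^2}{\rho+1}=\rho-3+\frac4{1+\rho}.
$$

For a fixed $\rho\ge0$ and a random $L\ge0$ of mean one,

$$
\mathbb E\gamma(\rho L)-\gamma(\rho)
=4\,\mathbb E\frac{\rho^2(L-1)^2}{(1+\rho)^2(1+\rho L)}
\le4\,\mathbb E\frac{(L-1)^2}{1+L}.
$$

The inequality uses $\rho^2(1+L)\le(1+\rho)^2(1+\rho L)$. We apply this at each new box, conditionally on $\Theta$ and the past. Under $\mathbb Q$, the event that $e$ is opened is independent of $\Theta$. Since $\gamma(1)=0$, at the end of the run we have

$$
\mathbb E_{\mathbb Q}\gamma(\rho)\le\frac{16}3\sum_ew_eD(e\mid\psi).
$$

Because $\rho\le3+\gamma(\rho)$ and $\gamma\ge0$,

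$$
\Pr[\mathcal F\mid\psi]=\mathbb E_{\mathbb Q}[\rho\mathbf 1_{\mathcal F}]
\le\sum_ew_e\Big(3a_e+\frac{16}3D(e\mid\psi)\Big).
$$

Every index exceeds $s$, so (3) gives $\frac{11}{12}sa_e+sD(e\mid\psi)\le c_e$. The last sum is therefore at most $\frac{16}{3s}\sum_ew_ec_e\le\frac49$. ∎

*Proof (Theorem 4).* The event $\bar z>s$ is the disjoint union of the histories at which $\min\{z_t,b_t\}$ first exceeds $s$. Lemma 12 applies to each of them, so

$$
\Pr[12Y>s]\ge\tfrac59\Pr[\bar z>s].
$$

Integrating over $s$ gives $\mathbb E\bar z\le\frac{108}5\mathrm{OPT}\le22\,\mathrm{OPT}$. The theorem follows from Lemma 11. ∎

## 6 Conclusion

We gave an approximation scheme for Pandora's box under a mixture of any fixed number of product distributions, with no separation assumption. The same analysis yields an additive scheme for Bayesian active learning with persistent noise. For an unrestricted number of components, a regularized index rule has a logarithmic ratio.

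The factor $f(m,\varepsilon)$ in our scheme is a tower of exponentials of constant height, so the scheme settles approximability but is not practical. It remains open whether a singly exponential dependence on $m$ suffices, and whether a fully polynomial scheme exists for fixed $m$. We also do not know the best polynomial-time ratio when $m$ is part of the input.

## Appendix A: Exact optimization is hard for two components

We prove Proposition 5 by reduction from Subset Product, which is NP-complete (Garey and Johnson, 1979, problem SP14). Given integers $a_1,\dots,a_n\ge2$ and $A\ge2$, it asks whether $\Pi_S=\prod_{e\in S}a_e$ equals $A$ for some set $S$.

Let $\zeta=1/(10(A+1)^2)$. Choose rational costs with $|c_e-\ln a_e|\le\zeta/n$, which takes polynomial time. Component 1 has prior probability $p=\zeta/\sum_ec_e$, and we set $w=A/p$. Each box reveals only its value. Under component 1, box $e$ has value $w$ with probability $1/a_e$ and value zero otherwise. Under component 2, every value is $w$.

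An optimal policy stops as soon as it sees a zero. It is therefore described by the nonempty sequence $S$ of boxes that it opens while all values equal $w$. Its expected opening cost lies between $(1-p)c(S)$ and $c(S)$. Its expected final value is $(1-p)w+A/\Pi_S$. Hence its expected cost is within $2\zeta$ of

$$
(1-p)w+\ln\Pi_S+A/\Pi_S .
$$

The function $x\mapsto\ln x+A/x$ decreases up to $x=A$ and increases afterwards. Its excess over the minimum is $t-1-\ln t$, where $t=A/x$. By Taylor's theorem, this is at least $(t-1)^2/(2\max\{1,t\}^2)$. At $x=A\pm1$, and hence at every positive integer other than $A$, the excess is at least $1/(2(A+1)^2)=5\zeta$.

So if some subset has product $A$, then the sequence of every optimal policy has product $A$. Running an optimal policy with all values equal to $w$ decides Subset Product. ∎

## Appendix B: Discrimination is at most entropy reduction

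Since $\mathbb E_{q_e}L_{e\theta}=1$, the expected entropy reduction from opening $e$ equals

$$
I(\Theta;X_e\mid\psi)=\sum_{\theta:\,\mu_\theta>0}\mu_\theta\,\mathbb E_{q_e}\big[L_{e\theta}\ln L_{e\theta}-L_{e\theta}+1\big].
$$

For $x\ge0$ we have

$$
x\ln x-x+1\ \ge\ \frac{3(x-1)^2}{2(x+2)}\ \ge\ \frac{3(x-1)^2}{4(x+1)}.
$$

The first inequality is familiar from proofs of Pinsker's inequality. The difference of its two sides vanishes at $x=1$ together with its derivative. Its second derivative is $1/x-27/(x+2)^3$, which is nonnegative by the inequality of arithmetic and geometric means. Comparing with (1) gives $D(e\mid\psi)\le I(\Theta;X_e\mid\psi)$. ∎

## References

- Bhalgat A, Goel A, Khanna S (2011). Improved approximation results for stochastic knapsack problems. SODA.
- Chawla S, Gergatsouli E, Teng Y, Tzamos C, Zhang R (2020). Pandora's box with correlations: Learning and approximation. FOCS.
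- Chawla S, Gergatsouli E, McMahan J, Tzamos C (2023). Approximating Pandora's box with correlations. APPROX. arXiv:2108.12976.
- Chen Y, Hassani SH, Krause A (2017). Near-optimal Bayesian active learning with correlated and noisy tests. AISTATS. arXiv:1605.07334.
- Feige U, Lovász L, Tetali P (2004). Approximating min sum set cover. Algorithmica 40.
- Fu H, Li J, Xu P (2018). A PTAS for a class of stochastic dynamic programs. ICALP.
- Gan K, Jia S, Li AA (2021). Greedy approximation algorithms for active sequential hypothesis testing. NeurIPS. arXiv:2103.04250.
- Garey MR, Johnson DS (1979). Computers and Intractability. Freeman.
- Gergatsouli E, Tzamos C (2023). Weitzman's rule for Pandora's box with correlations. NeurIPS.
- Jayram TS (2009). Hellinger strikes back: A note on the multi-party information complexity of AND. APPROX-RANDOM.
- Jia S, Navidi F, Nagarajan V, Ravi R (2024). Optimal decision tree and adaptive submodular ranking with noisy outcomes. JMLR. arXiv:2312.15357.
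- Kearns M, Mansour Y, Ng AY (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. Machine Learning 49.
- Kleinberg R, Waggoner B, Weyl EG (2016). Descending price optimally coordinates search. EC.
- Krause A, Guestrin C (2009). Optimal value of information in graphical models. JAIR 35.
- Krylov NV (1999). Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies. Electronic Journal of Probability 4.
- Le Cam L (1986). Asymptotic Methods in Statistical Decision Theory. Springer.
- Li J, Yuan W (2013). Stochastic combinatorial optimization via Poisson approximation. STOC.
- Navidi F, Kambadur P, Nagarajan V (2020). Adaptive submodular ranking and routing. Operations Research 68.
- Segev D, Singla S (2021). Efficient approximation schemes for stochastic probing and prophet problems. EC.
- Sitters R (2014). Polynomial time approximation schemes for the traveling repairman and other minimum latency problems. SODA.
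- Trotter HF (1959). An elementary proof of the central limit theorem. Archiv der Mathematik 10.
- Weitzman ML (1979). Optimal search for the best alternative. Econometrica 47.
- Xie Q, Astudillo R, Frazier PI, Scully Z, Terenin A (2024). Cost-aware Bayesian optimization via the Pandora's box Gittins index. NeurIPS.
- Zhang G, Gionis A (2022). Regularized impurity reduction: Accurate decision trees with complexity guarantees. arXiv:2208.10949.
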